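\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,times}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\br}{\underline{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\diag}{\mathsf{diag}}
\newcommand{\Tr}{\mathsf{Tr}}
\DeclareMathOperator*{\E}{\mathbf{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Matrix multiplication lower bounds for approximating the John Ellipsoid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the exponent of approximating the John Ellipsoid weights of a symmetric polytope in $\R^n$ with $m=n^k$ constraints, $k>1$, to constant accuracy. The algorithms considered use exact arithmetic, radicals and comparisons, and their running time is bounded independently of the conditioning of the input. For deterministic algorithms the exponent is $\omega(k)$, that of multiplying an $m\times n$ matrix by an $n\times n$ matrix. For randomized algorithms it is $\max\{k+1,\omega\}$. Both are attained by the iteration of Cohen, Cousins, Lee and Yang. At accuracy $1/n$, randomized algorithms also need $n^{\omega(k)-o(1)}$ operations.
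\end{abstract}

\section{Introduction}

Let $P=\{x\in\R^n:-\mathbf 1_m\le Ax\le\mathbf 1_m\}$, where $A\in\R^{m\times n}$ has rank $n$ and rows $a_1^\top,\dots,a_m^\top$. The largest ellipsoid inside $P$ is its John Ellipsoid, and its dilation by $\sqrt n$ covers $P$~\cite{John48}. It has the form $\{x:x^\top A^\top\diag(w)Ax\le1\}$ for nonnegative weights $w$ of total mass $n$. The ellipsoid is the standard tool for rounding a polytope, and the weights solve the D-optimal design problem~\cite{Todd16}. Weights of mass $n$ are called a \emph{$\kappa$-approximation} if $a_i^\top(A^\top\diag(w)A)^{-1}a_i\le\kappa$ for every $i$.

Cohen, Cousins, Lee and Yang~\cite{CCLY19} find a $(1+\epsilon)$-approximation by a fixed point iteration. It starts from the uniform weights, which are an $(m/n)$-approximation, and computes leverage scores $O(\epsilon^{-1}\log(m/n))$ times. They give a deterministic version and a faster version based on random sketches. They call the latter near optimal because it costs about as much as the best known way of checking the answer. This comparison leaves open whether both computing and checking can be done faster, and whether the randomness is needed.

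\subsection{Our Contribution}

We answer these questions in terms of the complexity of matrix multiplication. By an \emph{algebraic algorithm} we mean one that works on real numbers with $+,-,\times,/$, radicals and comparisons. Its running time is the worst case over all inputs of the given dimensions. The time bounds of~\cite{CCLY19} are of this kind. Let $\omega(k)$ be the exponent of multiplying an $n^k\times n$ matrix by an $n\times n$ matrix, and let $\omega=\omega(1)$. In this subsection $k>1$ is fixed and $m=\lceil n^k\rceil$.

Our main result says that a deterministic algorithm must pay for a full rectangular matrix product just to improve on the uniform weights by a constant factor.

\begin{theorem}[Informal]\label{thm:inf-det}
For $1\le\kappa\le m/(8n)$, every deterministic algebraic algorithm that finds a $\kappa$-approximation takes time $\Omega(n^{\omega(k)})$. For every constant $\kappa>1$, time $n^{\omega(k)+o(1)}$ suffices.
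\end{theorem}

The same lower bound holds if the algorithm may return the matrix of any ellipsoid $Q$ with $Q\subseteq P\subseteq\Lambda Q$, for an arbitrary finite $\Lambda=\Lambda(m,n)$. In particular it holds for every deterministic spectral approximation of $A^\top A$. With randomness the answer changes.

\begin{theorem}[Informal]\label{thm:inf-rand}
For $1\le\kappa\le m/(8n)$, every randomized algebraic algorithm that finds a $\kappa$-approximation with probability $2/3$ takes time $\Omega(mn+n^\omega)$. For every constant $\kappa>1$, time $(mn+n^\omega)\,n^{o(1)}$ suffices.
\end{theorem}

The upper bounds in both theorems are the iteration of~\cite{CCLY19} with known linear algebra routines. The lower bounds are new. The bounds $n^{\omega(k)}$ and $n^\omega$ also hold for checking given weights, deterministically and with randomness respectively.

It follows that \emph{randomness lowers the exponent for some $k$ if and only if $\omega>2$}. Indeed, if $\omega=2$ both exponents equal $k+1$. If $\omega>2$, then at $k=\omega-1$ the randomized exponent is $\omega$, while the deterministic one is at least $\omega(\omega+1)/3>\omega$ by Lemma~\ref{lem:mm}.

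To guarantee a constant fraction of the maximal volume, \cite[Lemma 2.3]{CCLY19} takes $\epsilon$ of order $1/n$. At that accuracy the larger lower bound applies to randomized algorithms too.

\begin{theorem}[Informal]\label{thm:inf-acc}
Every randomized algebraic algorithm that finds a $(1+1/n)$-approximation with probability $2/3$ takes time $\Omega(n^{\omega(k)}/\log^3n)$.
\end{theorem}

So unless $\omega=2$, no algebraic algorithm runs in time $(mn+n^\omega)(m/\epsilon)^{o(1)}$ for all $m,n,\epsilon$.

The proofs use the invariance of the weights under a change of basis. We choose a basis in which a block $E$ of the matrix appears only through $XY+\eta E$, and let $\eta\to0$. We show that in the limit the output of any algorithm is constant on whole affine subspaces of matrices $E$. The algorithm has to compute a matrix product modulo these subspaces, and the approximation guarantee prevents them from being large.

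Our hard inputs are very ill-conditioned. We therefore prove nothing about bit complexity, or about algorithms whose running time may grow with the condition number. We also do not determine the optimal dependence on $\epsilon$: Theorem~\ref{thm:inf-acc} comes with no matching upper bound.

\subsection{Related Works}

The book~\cite{Todd16} covers the classical algorithms. After~\cite{CCLY19}, the cost of an iteration was reduced by sampling~\cite{CLSYZ} and by lazy updates~\cite{WY24}. Li, Yu, Jiang, Gao and Han~\cite{LYJGH26} show that the averaged iterate of~\cite{CCLY19} can need $\Omega(1/\epsilon)$ steps. Their bound concerns that one rule, and they leave more general lower bounds open. Conditional lower bounds are known for leverage scores at inverse polynomial accuracy~\cite{MNSUW18} and for approximate solutions of linear systems~\cite{BV21}. A $\kappa$-approximation carries little information by comparison, since an algorithm can give constant weight to any $n$ rows at the price of a constant factor in $\kappa$.

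Many \emph{exact} problems are known to be as hard as matrix multiplication in algebraic models. Examples are the determinant~\cite{BS83} and finding a basis of a kernel~\cite{BKL91}. See~\cite[Chapter 16]{BCS97}, and~\cite{BKL93} for randomized tests. Reading a bilinear algorithm off the Taylor expansion of a computation is due to Strassen~\cite{Str73}. We combine this idea with two classical facts about functions with degenerate Hessian: the fibers of the gradient are affine~\cite{HN59}, and in the polynomial case the translations along them have nilpotent Jacobian~\cite{GN76}. The outcome resembles the theorem that turnstile streaming algorithms can be replaced by linear sketches~\cite{LNW14}, although the proofs are unrelated.

\subsubsection{Relation with \cite{And22}}

The closest earlier result is due to Andrews~\cite{And22}, building on~\cite{AF22}. He shows that any nonzero polynomial that vanishes on all $m\times n$ matrices of rank less than $n$ is as hard to compute, up to a constant factor, as $n\times n$ matrix multiplication in the sense of border rank. For algorithms without radicals, that theorem could replace Lemma~\ref{lem:blind} in our proof of the bound $n^\omega$. It cannot give $n^{\omega(k)}$, because a single $n\times n$ minor is such a polynomial. Theorems~\ref{thm:inf-det} and~\ref{thm:inf-acc} use the quantitative guarantee on all $m$ rows.

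\section{Problem Formulation}\label{sec:problem}

\begin{definition}\label{def:approx}
Let $A\in\R^{m\times n}$ have rank $n$ and let $\kappa\ge1$. A vector $w\in\R^m_{\ge0}$ is a $\kappa$-approximation for $A$ if $\sum_iw_i=n$, the matrix $M(w)=A^\top\diag(w)A$ is invertible, and $\sigma_i(w):=a_i^\top M(w)^{-1}a_i\le\kappa$ for all $i\in[m]$.
\end{definition}

This is \cite[Definition 2.2]{CCLY19} with $\kappa=1+\epsilon$. Since $\sigma_i(w)=\max_{x\neq0}(a_i^\top x)^2/x^\top M(w)x$, the last two conditions are equivalent to
\begin{equation}\label{eq:col}
\|y\|_\infty^2\le\kappa\sum_{i=1}^mw_iy_i^2\qquad\text{for all $y$ in the column space of $A$.}
\end{equation}
Thus $A$ and $AT$ have the same $\kappa$-approximations whenever $T$ is invertible.

\begin{definition}\label{def:tree}
A \emph{computation tree} is a finite rooted tree whose nodes operate on the input entries and on values computed earlier. A node does one of the following:
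\begin{itemize}
\item it computes $c_0+c_1u+c_2v$ for real constants $c_0,c_1,c_2$;
\item it computes a product $uv$, or a power $|u|^\alpha$ with $\alpha\in\mathbb Q$ (taken to be $0$ if $u=0$);
\item it branches according to whether $u<0$, $u=0$ or $u>0$.
\end{itemize}
Each leaf lists some of the values as the output. The \emph{cost} is the largest number of products and powers on a path. A \emph{randomized tree} of cost $L$ is a random tree of cost at most $L$ whose output is jointly measurable in the seed and the input.
\end{definition}

A division costs two operations, and linear operations and comparisons cost nothing. So a lower bound on the cost is, up to a factor of two, a lower bound on time. Correctness is only required on inputs of rank $n$.

The rank of a real bilinear map is the least $R$ such that all its coordinates lie in the span of $R$ products $\ell(U)\ell'(V)$ of linear forms. Its \emph{border rank} $\br$ is the least $R$ such that it is a limit of maps of rank at most $R$. Border rank is subadditive, and does not increase when linear maps are applied to the arguments or to the value. We write $\br(p,r,d)$ for the border rank of $(U,V)\mapsto UV$ on $\R^{p\times r}\times\R^{r\times d}$. By splitting into blocks, changing $p,r,d$ by constant factors changes $\br(p,r,d)$ by at most a constant factor.

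\begin{lemma}[Standard facts, see {\cite[Chapters 15 and 20]{BCS97}} and \cite{LR83}]\label{lem:mm}
Let $k\ge1$. The exponent of a matrix product does not depend on the order of its three dimensions. If $n\ge2$ and $m\ge n^k$, then $\br(m,n,n)\ge n^{\omega(k)}$. Moreover, $\max\{k+1,(k+2)\omega/3\}\le\omega(k)\le k-1+\omega$.
\end{lemma}

Finally, for a subspace $\K\subseteq\R^{p\times d}$ we define the \emph{product modulo $\K$} as
\[
\mu_\K:\R^{p\times r}\times\R^{r\times d}\to\R^{p\times d}/\K,\qquad\mu_\K(U,V)=UV+\K.
\]

\section{Main Lower Bound}\label{sec:main}

Throughout this section $n\ge2$, $r=\lfloor n/2\rfloor$, $d=\lceil n/2\rceil$ and $p=m-n$.

\begin{theorem}[Main Result]\label{thm:det}
Let $m>(\kappa+1)n$. A computation tree that returns a $\kappa$-approximation for every $A\in\R^{m\times n}$ of rank $n$ has cost at least
\[
\tfrac18\,\br\big(m-n-\lfloor\kappa n\rfloor,\ r,\ d\big).
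\]
In particular, the cost is $\Omega(\br(m,n,n))$ when $\kappa\le m/(8n)$.
\end{theorem}

Before proving this we record the upper bounds that it should be compared with.

\begin{theorem}[Performance of the iteration of \cite{CCLY19}]\label{thm:upper}
Fix $k>1$ and $\epsilon\in(0,1)$, and let $m=\lceil n^k\rceil$. A $(1+\epsilon)$-approximation can be found deterministically in time $n^{\omega(k)+o(1)}$, and with probability $2/3$ in time $(mn+n^\omega)n^{o(1)}$.
\end{theorem}
\begin{proof}
The iteration is $w_i\leftarrow w_i\sigma_i(w)$, and the average of $T=O(\epsilon^{-1}\log(m/n))$ iterates is a $(1+\epsilon)$-approximation \cite[Theorem 3.2]{CCLY19}. One step forms $M(w)$, inverts it and forms $AM(w)^{-1}$. This takes time $n^{\omega(k)+o(1)}$.

The new weights are the leverage scores of $\diag(w)^{1/2}A$. For constant $\gamma$, sketching estimates all of them within a factor $1\pm\gamma$, with failure probability $1/(3T)$, in time $(mn+n^\omega)n^{o(1)}$~\cite{DMMW12,NN13}. If these estimates are used, the telescoping argument of \cite[Lemma 3.5]{CCLY19} shows that the average $w$ has $\sigma_i(w)\le(1-\gamma)^{-1}(2m/n)^{1/T}$ and mass at most $(1+\gamma)n$. Take $\gamma=\epsilon/10$ and rescale to mass $n$.
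\end{proof}

We now describe the hard inputs. For $X\in\R^{p\times r}$, $Y\in\R^{r\times d}$, $E\in\R^{p\times d}$ and $\eta>0$, let
\begin{equation}\label{eq:family}
A(X,Y,E,\eta)=\begin{pmatrix}I_r&Y\\0&\eta I_d\\X&XY+\eta E\end{pmatrix}
=\begin{pmatrix}I_r&0\\0&I_d\\X&E\end{pmatrix}\begin{pmatrix}I_r&Y\\0&\eta I_d\end{pmatrix}.
\end{equation}
This matrix has rank $n$, and its column space depends only on $X$ and $E$. The heart of the argument is the next lemma, proved in Appendix~\ref{sec:flat}. It holds for every tree, whatever the tree computes.

\begin{lemma}[Flatness]\label{lem:flat}
Fix a computation tree of cost $L$. Every nonempty open set of triples contains a triple $(X,Y,E)$ for which some subspace $\K\subseteq\R^{p\times d}$ has the following properties.
\begin{enumerate}
\item For every $\Delta\in\K$, each output on $A(X,Y,E+\Delta,\eta)$ has a limit in $[-\infty,\infty]$ as $\eta\to0$, and the limit does not depend on $\Delta$.
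\item $\br(\mu_\K)\le8L$.
\end{enumerate}
\end{lemma}

It is essential that $\Delta$ may be arbitrarily large. We will combine this with a dimension bound.

\begin{lemma}[Dimension]\label{lem:dim}
Let $w\in\R^p_{\ge0}$ have mass at most $n$. If $\|y\|_\infty^2\le\kappa\sum_iw_iy_i^2$ for all $y$ in a subspace $\mathcal V\subseteq\R^p$, then $\dim\mathcal V\le\kappa n$.
\end{lemma}
\begin{proof}
The form $\sum_iw_iy_iy_i'$ is an inner product on $\mathcal V$. Let $y^1,\dots,y^q$ be an orthonormal basis. The functional $y\mapsto y_i$ has squared norm $\sum_l(y_i^l)^2\le\kappa$. Hence $q=\sum_iw_i\sum_l(y^l_i)^2\le\kappa n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:det}]
Let $L$ be the cost, take $(X,Y,E)$ and $\K$ from Lemma~\ref{lem:flat}, and let $\bar w$ be the common limit of the outputs. It is nonnegative and has mass $n$. Fix $j\in[d]$ and $\Delta\in\K$. For every $s\in\R$ and $\eta>0$, the vector $(0,\,e_j,\,(E+s\Delta)e_j)$ lies in the column space of $A(X,Y,E+s\Delta,\eta)$. Apply \eqref{eq:col} to it and let $\eta\to0$. Then divide by $s^2$ and let $s\to\infty$. We obtain
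\[
\|\Delta e_j\|_\infty^2\le\kappa\sum_{i=1}^p\bar w_{n+i}\,(\Delta e_j)_i^2 .
\]
By Lemma~\ref{lem:dim}, the space $\K_j=\{\Delta e_j:\Delta\in\K\}$ has dimension at most $\lfloor\kappa n\rfloor$.

Let $p'=p-\lfloor\kappa n\rfloor$. A generic matrix $J\in\R^{p\times p'}$ is injective, and its range meets each of $\K_1,\dots,\K_d$ only in $0$. If $JC\in\K$, then the $j$-th column of $JC$ lies in $\K_j$ for every $j$, so $C=0$. Thus $C\mapsto JC+\K$ is injective, and $UV$ is a linear function of $\mu_\K(JU,V)$. Therefore $\br(p',r,d)\le\br(\mu_\K)\le8L$.
\end{proof}

The same lemma handles verification, and outputs that are not weights.

\begin{theorem}[Verification and rounding]\label{thm:round}
Let $m\ge2n$, and let $\kappa,\Lambda\ge1$ be arbitrary.
\begin{enumerate}
\item A tree with input $(A,w)$ and output in $\{0,1\}$ that accepts all $1$-approximations, and accepts only $\kappa$-approximations, has cost $\Omega(\br(m,n,n))$.
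\item Let $m=\lceil n^k\rceil$ with $k>1$ fixed. A tree that returns a matrix $M$ such that $Q=\{x:x^\top Mx\le1\}$ satisfies $Q\subseteq P\subseteq\Lambda Q$ has cost $\Omega(n^{\omega(k)})$.
\end{enumerate}
\end{theorem}
\begin{proof}
In both cases we show that Lemma~\ref{lem:flat} gives $\K=0$, so that $\br(p,r,d)\le8L$.

1. Fix $w$ to be $1$ on the first $n$ rows of \eqref{eq:family} and $0$ elsewhere. Then $\sigma_{n+i}(w)$ is the squared norm of row $i$ of $(X\ E)$. Apply the lemma in the open set where all these norms are less than $1$. The tree accepts at $E$, hence also at $E+\Delta$ for every $\Delta\in\K$ and small $\eta$. So $E+\K$ is bounded.

2. We have $\|Ax\|_\infty^2\le x^\top Mx\le\Lambda^2\|Ax\|_\infty^2$. Let $C=\eta^{-1}\binom{-Y}{I_d}$, so that $AC$ has blocks $0$, $I_d$, $E$. Both $Y$ and $\eta$ can be read from the input. Extend the tree to return $f=\Tr(C^\top MC)$, at an extra cost of $n^{\omega+o(1)}=o(n^{\omega(k)})$. Then $\max_{i,j}E_{ij}^2\le f\le\Lambda^2d\,(1+\max_{i,j}E_{ij}^2)$. So the limit of $f$ is finite, and since it is constant on $E+\K$, this set is bounded.
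\end{proof}

A randomized algorithm may fail on the inputs $E+s\Delta$, since they depend on its seed. Randomized lower bounds therefore need further arguments. We state the results here and prove them in Appendices~\ref{sec:rand} and~\ref{sec:acc}.

\begin{theorem}[Randomized algorithms]\label{thm:rand}
Let $n\ge8$ and $1\le\kappa<m/n$.
\begin{enumerate}
\item A randomized tree that returns a $\kappa$-approximation with probability at least $\pi$ on every input, for some $\pi>\kappa n/m$, has cost $\Omega(\br(n,n,n))$.
\item For $\kappa\ge2$, the same bound holds for a randomized tree that accepts $2$-approximations and rejects weights that are not $\kappa$-approximations, each with probability at least $2/3$.
\item If $\kappa\le m/(8n)$ and $\pi\ge2/3$, the tree in part 1 uses $\Omega(mn)$ input entries on some path.
\end{enumerate}
\end{theorem}

\begin{theorem}[High accuracy]\label{thm:acc}
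Fix $k>1$ and let $m=\lceil n^k\rceil$. A randomized tree that returns a $(1+1/n)$-approximation with probability at least $2/3$ on every input has cost $\Omega(\br(m,n,n)/\log^3n)$.
\end{theorem}

Together with Lemma~\ref{lem:mm}, the theorems of this section imply Theorems~\ref{thm:inf-det}, \ref{thm:inf-rand} and~\ref{thm:inf-acc}.

\appendix

\section{Preliminaries}

Analytic always means real analytic. An analytic function on a connected open set is either identically zero or vanishes only on a null set. Spaces of matrices carry the Frobenius inner product.

\subsection{Degenerate Hessians}

\begin{lemma}[\cite{HN59}]\label{lem:hn}
Let $H$ be smooth, and suppose $\nabla^2H$ has constant rank near $z$. Then $\nabla H$ is constant on a neighborhood of $z$ in the affine space $z+\ker\nabla^2H(z)$.
\end{lemma}
\begin{proof}
By the constant rank theorem, $\nabla H$ maps a neighborhood of $z$ onto a manifold $\mathcal M$, and its fibers are manifolds with tangent spaces $\ker\nabla^2H$. At every point of the fiber through $z$, the range of $\nabla^2H$ is the tangent space of $\mathcal M$ at $\nabla H(z)$. As $\nabla^2H$ is symmetric, its kernel is the same at all these points. So the fiber is locally affine.
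\end{proof}

\subsection{Taylor Expansion of a Computation}

\begin{lemma}[After \cite{Str73}]\label{lem:taylor}
Start from affine functions of $z$ and apply linear operations and at most $L$ nonlinear ones. Each nonlinear operation is a product, or a map $u\mapsto f(u)$ with $f$ analytic at $u(0)$. Then there are $Q_1,\dots,Q_L$, each a product of two linear forms, such that the Taylor expansion at $0$ of every resulting function has quadratic part $\sum_lc_lQ_l$ and cubic part $\sum_l\ell_lQ_l$, for some scalars $c_l$ and linear forms $\ell_l$.
\end{lemma}
\begin{proof}
Write $u_j$ for the part of $u$ of degree $j$. Linear operations preserve the claim. The quadratic and cubic parts of $uv$ are $u_0v_2+u_2v_0+u_1v_1$ and $u_0v_3+u_3v_0+u_1v_2+u_2v_1$, so we add $u_1v_1$ to the list. Those of $f(u)$ are $f'u_2+\frac12f''u_1^2$ and $f'u_3+f''u_1u_2+\frac16f'''u_1^3$, so we add $u_1^2$.
\end{proof}

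\subsection{Gaussian Tail Bounds}

\begin{lemma}[\cite{LM00,DS01}]\label{lem:gauss}
If $z\sim\chi^2(d)$ and $t>0$, then $\Pr[|z-d|\ge2\sqrt{dt}+2t]\le2e^{-t}$. A $d\times d$ matrix of independent standard Gaussians has operator norm at most $3\sqrt d$ with probability at least $1-e^{-d/2}$.
\end{lemma}

\section{Proof of Lemma \ref{lem:flat}}\label{sec:flat}

We work in a setting that also covers the later appendices. Let $p,r,d$ be arbitrary. The parameter is $\theta=(X,Y,E,N,F)$, where $X,Y,E$ have sizes $p\times r$, $r\times d$, $p\times d$, and $N,F$ are further matrices that may be absent. A family of inputs is \emph{admissible} if it has the form
\[
A_\theta(\eta)=\mathcal A(X,\ Y,\ XY+\eta E,\ N;\ F,\ \eta),
\]
where $\mathcal A$ is a polynomial map that is jointly affine in its first four arguments when $F$ and $\eta$ are fixed. The family \eqref{eq:family} is admissible. Fix an admissible family and a tree of cost $L$. We count the input entries as the first values on every path.

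A connected open set $O$ of parameters is \emph{regular} if there are a path, an integer $D\ge1$ and $t_0>0$ with the following properties. For $\theta\in O$ and $0<t<t_0$, the input $A_\theta(t^D)$ follows the path. Each value $v_a$ on the path is either identically zero or of the form
\begin{equation}\label{eq:form}
v_a=t^{k_a}u_a(\theta,t),\qquad k_a\in\mathbb Z,\quad u_a\text{ analytic and nowhere zero on }O\times(-t_0,t_0).
\end{equation}
A point is regular if it lies in a regular set. Let $h(\theta)$ be the vector of the \emph{leading coefficients} $h_a(\theta)=u_a(\theta,0)$ of all nonzero values on the path.

At a regular point, the path, the exponents $k_a/D$ and $h$ do not depend on the choice of $O$. Hence on each connected component of the regular points, the path and the exponents are constant and $h$ is analytic. The outputs have limits in $[-\infty,\infty]$ as $\eta\to0$, and on a component these limits are functions of $h(\theta)$.

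\begin{lemma}[Continuation]\label{lem:cont}
Almost every $\theta$ is regular. Suppose that $\theta$ is regular and that $h(\theta+s\Delta)$ is constant for small $|s|$. Then the whole line $\theta+\R\Delta$ is regular, $h$ is constant on it, and every partial derivative of $h$, of any order, restricts to a polynomial in $s$ on it.
\end{lemma}
\begin{proof}
We go down the tree one node at a time. Suppose the required properties hold on $O$ for all nodes so far. If the next node is a test, its outcome is the same on all of $O\times(0,t_0)$. Otherwise its value is $t^k\phi(\theta,t)$ with $\phi$ analytic on $O\times(-t_0,t_0)$. For a power with denominator $b$, this holds after substituting $t^b$ for $t$. If $\phi\equiv0$ there is nothing to do. If not, we divide $\phi$ by a power of $t$ so that $\phi(\cdot,0)\not\equiv0$. Then, after decreasing $t_0$, \eqref{eq:form} holds on a convex neighborhood of any compact convex subset of $O$ on which $\phi(\cdot,0)$ has no zero.

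The zeros of $\phi(\cdot,0)$ form a null set. Countably many sets $O$ suffice at each step, and the tree is finite. This proves the first claim.

For the second, let $I$ be a compact segment of the line with $\theta$ in its relative interior. We run the same induction while keeping $O\supseteq I$. Since $\theta$ is regular and $\phi(\cdot,0)$ does not vanish on any open set, $\phi(\cdot,0)$ coincides near $\theta$ with the corresponding $h_a$. So it equals the nonzero constant $h_a(\theta)$ on a piece of $I$. By analyticity it does so on all of $I$, and the induction can continue.

Finally, call an analytic function of $(\theta,t)$ \emph{tame} if it and all its partial derivatives restrict to polynomials in $s$ on $I\times\{0\}$. Polynomials are tame. Tameness is preserved by linear combinations, products, exact division by $t$ and the substitution of $t^b$ for $t$. By the chain rule, $|u|^\alpha$ is tame if $u$ is tame and is a nonzero constant on $I\times\{0\}$. Hence every $u_a$ is tame.
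\end{proof}

For a vector $\lambda$ with one entry for each leading coefficient, define
\begin{equation}\label{eq:psi}
\Psi(\theta)=\big(h(\theta),\ \nabla_{E,N}\langle\lambda,h(\theta)\rangle\big),\qquad\K(\theta)=\ker D_E\Psi(\theta)\subseteq\R^{p\times d}.
\end{equation}

\begin{lemma}[Extracting a matrix product]\label{lem:extract}
For every regular $\theta$ and every $\lambda$, we have $\br(\mu_{\K(\theta)})\le8L$.
\end{lemma}
\begin{proof}
Introduce variables $U$, $V$ and $W=(W_E,W_N)$, and consider the parameter
\[
\theta'=(X+\sqrt\eta\,U,\ \ Y+\sqrt\eta\,V,\ \ E+W_E-UV,\ \ N+W_N,\ \ F).
\]
The third argument of $\mathcal A$ becomes $XY+\sqrt\eta\,(UY+XV)+\eta(E+W_E)$, because the terms $\eta UV$ cancel. So for a fixed small $\eta$ the input $A_{\theta'}(\eta)$ is an affine function of $(U,V,W)$. Near $(U,V,W)=0$ it follows one path, on which every power is applied to a value that is identically zero or nowhere zero. Thus Lemma~\ref{lem:taylor} applies to the functions
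\[
f_a^\eta(U,V,W)=\eta^{-k_a/D}v_a=u_a(\theta',\eta^{1/D}).
\]
The part of a product of two linear forms that is bilinear in $(U,V)$ has rank at most $2$. The part of a product of three linear forms that is trilinear in $(U,V,W)$ has rank at most $6$. Hence the bilinear parts of the $f_a^\eta$ together form a map of rank at most $2L$, and the trilinear part of $\sum_a\lambda_af_a^\eta$ has rank at most $6L$.

As $\eta\to0$, the Taylor coefficients of $f_a^\eta$ converge to those of $h_a(X,Y,E+W_E-UV,N+W_N,F)$. The bilinear part of this function is $-D_Eh_a[UV]$, and its trilinear part is $-D^2_{E,N}h_a[(UV,0),W]$. So the two components of $(U,V)\mapsto D_E\Psi(\theta)[UV]$ have border rank at most $2L$ and $6L$. The value of this map determines $\mu_{\K(\theta)}(U,V)$ linearly.
\end{proof}

\begin{lemma}[Affine leaves]\label{lem:leaves}
Fix $X,Y,F$ and a connected open set of pairs $(E,N)$ on which $\theta$ is regular. For almost every $(\lambda,E,N)$ with $(E,N)$ in this set, the following holds. All points obtained from $\theta$ by replacing $E$ with an element of $E+\K(\theta)$ are regular, and $\Psi$ is constant on them.
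\end{lemma}
\begin{proof}
The analytic function $H(\lambda,E,N)=\langle\lambda,h(\theta)\rangle$ has gradient $\Psi$. Outside a null set its Hessian has maximal rank, and hence locally constant rank. If $\Delta\in\K(\theta)$, then $(0,\Delta,0)$ lies in the kernel of the Hessian. By Lemma~\ref{lem:hn}, $\Psi$ is constant along $E+s\Delta$ for small $|s|$. In particular so is $h$. By Lemma~\ref{lem:cont} the whole line is regular, and $\Psi$ is a polynomial on it, which must be constant.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:flat}]
By Lemma~\ref{lem:cont}, the given open set contains a regular set. Choose a triple in it and a vector $\lambda$ to which Lemma~\ref{lem:leaves} applies, and let $\K=\K(\theta)$. The points $(X,Y,E+\Delta)$ with $\Delta\in\K$ lie in one component of the regular points and have the same $h$. So they have the same limit outputs. The second property is Lemma~\ref{lem:extract}.
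\end{proof}

\section{Lower Bound for Randomized Algorithms}\label{sec:rand}

Here we prove Theorem~\ref{thm:rand}. Let $r=\lfloor n/2\rfloor$, $d=\lceil n/2\rceil$ and $p=d-1$. For $F\in\R^{m\times(n-1)}$ and $N\in\R^{m\times d}$, consider the admissible family
\begin{equation}\label{eq:family2}
A_\theta(\eta)=FG+\eta^2\begin{pmatrix}0&N\end{pmatrix},\qquad G=\begin{pmatrix}I_r&Y\\X&XY+\eta E\end{pmatrix}\in\R^{(n-1)\times n}.
\end{equation}
This is a matrix of rank less than $n$ plus a small perturbation. We show that a cheap tree cannot see the perturbation. Let $q=\lfloor p/2\rfloor$, and note that $q\ge n/8$ for $n\ge8$.

\begin{lemma}[Invisible perturbations]\label{lem:blind}
Fix a tree of cost $L<\frac1{16}\br(q,r,q)$. For almost every $(X,Y,E,F)$, its outputs on \eqref{eq:family2} have limits as $\eta\to0$ for every $N$, and the limits do not depend on $N$.
\end{lemma}
\begin{proof}
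It suffices to show that $D_Nh=0$ at all regular points. Indeed, for almost every $(X,Y,E,F)$ some $N$ makes $\theta$ regular, and Lemma~\ref{lem:cont} then applies to every line through $\theta$ along which only $N$ varies.

We first derive an identity. We have $\begin{pmatrix}-X&I_p\end{pmatrix}G=\begin{pmatrix}0&\eta E\end{pmatrix}$. So for $C\in\R^{m\times p}$, adding $CE$ to $N$ gives the same input as adding $\eta C\begin{pmatrix}-X&I_p\end{pmatrix}$ to $F$. The second change tends to zero with $\eta$. By \eqref{eq:form}, at a regular point $h$ is unchanged when $CE$ is added to $N$, for all small $C$. Differentiating in $C$ gives
\begin{equation}\label{eq:gauge}
(\nabla_Nh_a)\,E^\top=0\qquad\text{at every regular point, for every }a.
\end{equation}

Suppose $D_Nh\ne0$ somewhere. Then we can choose $\theta$ and $\lambda$ such that Lemma~\ref{lem:leaves} applies and some row $\psi^\top$ of $\nabla_N\langle\lambda,h\rangle$ is nonzero at $\theta$. Let $\K=\K(\theta)$, and regard $\psi$ as a function of $E$. Every $E'\in E+\K$ is regular, and $\psi(E')=\psi(E)\ne0$ because $\psi$ is part of $\Psi$. By \eqref{eq:gauge}, we have $E''\psi(E'')=0$ for all $E''$ near $E'$. Differentiating in a direction $W\in\R^{p\times d}$ gives
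\[
W\psi(E')=-E'\,D\psi(E')[W].
\]
The left side ranges over all of $\R^p$. Hence \emph{every matrix in $E+\K$ has rank $p$}.

Now let $S$ be a nonzero symmetric $p\times p$ matrix, with a nonzero eigenvalue $\nu$. The matrix $E-SE/\nu$ has rank less than $p$, so $SE\notin\K$. Thus $S\mapsto SE+\K$ is injective on symmetric matrices. Given $U\in\R^{q\times r}$ and $V\in\R^{r\times q}$, let $C_1\in\R^{p\times r}$ have $U$ in its first $q$ rows, and let $C_2\in\R^{p\times r}$ have $V^\top$ in its next $q$ rows, with zeros elsewhere. Then
\[
\mu_\K(C_1,C_2^\top E)+\mu_\K(C_2,C_1^\top E)=(C_1C_2^\top+C_2C_1^\top)E+\K
\]
determines $C_1C_2^\top+C_2C_1^\top$ linearly, and $UV$ is a block of that matrix. By Lemma~\ref{lem:extract}, $\br(q,r,q)\le2\br(\mu_\K)\le16L$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rand}]
For parts 1 and 2, suppose the cost is less than $\frac1{16}\br(q,r,q)$. If $N=ye_d^\top$ with $y\in\R^m$, then
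\[
A_\theta(\eta)=\begin{pmatrix}F&y\end{pmatrix}\begin{pmatrix}G\\\eta^2e_n^\top\end{pmatrix}.
\]
The second factor is invertible when the first $p$ columns of $E$ are independent. In that case the input has the same column space as $(F\ y)$.

1. Draw $(X,Y,E,F)$ with independent Gaussian entries, draw $i\in[m]$ uniformly, and take $y=e_i$. Almost surely the input has rank $n$ and its column space contains $e_i$. By \eqref{eq:col}, a correct output has $w_i\ge1/\kappa$. Let $\mathcal E$ be the event that the output is correct for infinitely many $\eta\in\{1,\frac12,\frac13,\dots\}$. By the reverse Fatou lemma, $\Pr[\mathcal E]\ge\pi$.

On the other hand, fix the tree and a tuple $(X,Y,E,F)$ to which Lemma~\ref{lem:blind} applies. The limit output $\bar w$ does not depend on $i$. If $\mathcal E$ holds for $i$, then $\bar w$ is nonnegative, has mass $n$ and satisfies $\bar w_i\ge1/\kappa$. This is possible for at most $\kappa n$ indices. So $\Pr[\mathcal E]\le\kappa n/m<\pi$, a contradiction.

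2. Fix a matrix $(F_0\ y_0)$ of rank $n$ and a $1$-approximation $w$ for it. Choose $i$ with $w_i\le n/m<1/\kappa$. Draw $F$ uniformly from a ball around $F_0$ so small that $w$ is a $2$-approximation for every $(F\ y_0)$, and draw $X,Y,E$ as before. With probability at least $2/3$ the algorithm accepts $w$ when $y=y_0$, and with probability at least $2/3$ it rejects $w$ when $y=e_i$. But by Lemma~\ref{lem:blind} and bounded convergence, the two acceptance probabilities have the same limit as $\eta\to0$.

3. Suppose every path uses at most $s$ entries. Start from $A_0=\binom{I_n}{0}$ and set a uniformly random entry $(i,j)$ with $i>n$ to $\sqrt{2\kappa n}$. Applying \eqref{eq:col} to column $j$ shows that a correct output has $w_i\ge1/(2\kappa)$. Unless the path of $A_0$ uses this entry, the output is the one for $A_0$, and that output can be correct for at most $2\kappa n$ values of $i$. Hence
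\[
\frac23\le\frac{s}{(m-n)n}+\frac{2\kappa n}{m-n}\le\frac{s}{(m-n)n}+\frac27 .\qedhere
\]
\end{proof}

\section{Lower Bound at High Accuracy}\label{sec:acc}

Here we prove Theorem~\ref{thm:acc}. We first show that conditioning on one of the affine spaces of Lemma~\ref{lem:leaves} behaves like conditioning on linear measurements of $E$, although the space depends on $E$. We then show that accurate weights locate slightly longer rows, which takes many measurements.

\subsection{Conditioning on a Leaf}

Take an admissible family without $N$ and $F$, and a tree of cost $L$. Fix $(X,Y)$ such that $(X,Y,E)$ is regular for almost every $E$.

\begin{lemma}[Volume is preserved]\label{lem:volume}
There is an open set $\Omega\subseteq\R^{p\times d}$ with null complement that is partitioned into affine spaces $E+\K(E)$, called leaves, with the following properties. The limit output is constant on each leaf, and $\br(\mu_{\K(E)})\le8L$. The orthogonal projection $\Pi(E)$ onto $\K(E)$ is analytic in $E$. For every $g\in\R^{p\times d}$, the map $\tau_g(E)=E+\Pi(E)g$ is a bijection of $\Omega$ that preserves Lebesgue measure.
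\end{lemma}
\begin{proof}
On each component of the set of regular $E$, fix $\lambda$ such that Lemma~\ref{lem:leaves} applies to almost every $E$. Let $\Omega$ consist of the points where $D\Psi$ has the largest rank that it attains on the component, and define $\K(E)$ by \eqref{eq:psi}. Then $\Pi$ is analytic on $\Omega$, and Lemma~\ref{lem:extract} bounds the border rank. The identity
\[
\Psi(E+s\Pi(E)g)=\Psi(E)
\]
holds for almost every $E\in\Omega$. By continuity it holds for every $E\in\Omega$ and small $|s|$. By Lemma~\ref{lem:cont} it holds for all $s$, and the line stays in the same component. Differentiating in $E$ gives
\begin{equation}\label{eq:nil}
D\Psi(E+s\Pi(E)g)\,(I+sJ)=D\Psi(E),\qquad J:=D_E(\Pi(E)g).
\end{equation}
So the rank of $D\Psi$ does not drop on $E+\K(E)$, and this space lies in $\Omega$. Since $\Psi$ is constant on it, each of its points $E'$ has $\K(E')\supseteq\K(E)$, with equality by dimension. Therefore the leaves partition $\Omega$, the map $\tau_g$ has inverse $\tau_{-g}$, and $J$ vanishes on $\K(E)$.

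By Lemma~\ref{lem:cont}, \eqref{eq:nil} is an identity between polynomials in $s$, so it holds for complex $s$. If $(I+sJ)z=0$ for a complex vector $z$, then $D\Psi(E)z=0$. This gives $Jz=0$ and so $z=0$. The polynomial $\det(I+sJ)$ therefore has no complex root, and must be the constant $1$. At $s=1$ it is the Jacobian determinant of $\tau_g$.
\end{proof}

\begin{lemma}[Changing one variance]\label{lem:kl}
Suppose all leaves have codimension at most $\rho$. Let $q_0$ be the density of a matrix $E$ with independent rows $N(0,s_iI_d)$, where $s_i>0$. Let $q_i$ be obtained from $q_0$ by multiplying $s_i$ by $1+\gamma$, where $\gamma>0$. There are $t_1,\dots,t_p\ge0$, depending on $q_0$, with $\sum_it_i\le\rho$, such that every measurable $f:\Omega\to[0,1]$ that is constant on leaves satisfies
\[
\E_{q_i}f\le\E_{q_0}f+\tfrac\gamma2\sqrt{t_i}.
\]
\end{lemma}
\begin{proof}
For a measurable $\phi(E,E')\ge0$, the integral of $\phi(E,\cdot)$ over the leaf of $E$ equals $\int\phi(E,\tau_gE)\chi_E(g)\,dg$. Here $\chi_E(g)$ is the standard Gaussian density on $\K(E)^\perp$, evaluated at $g-\Pi(E)g$. It is even in $g$ and constant on leaves. Integrate over $E$, and substitute $\tau_{-g}E$ for $E$ and then $-g$ for $g$. By Lemma~\ref{lem:volume}, the double integral is unchanged when the two arguments of $\phi$ are exchanged.

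Write $\hat q(E)$ for the integral of a function $q\ge0$ over the leaf of $E$. The choice $\phi(E,E')=f(E)q(E)q_0(E')/\hat q_0(E)$ gives
\begin{equation}\label{eq:avg}
\int fq=\E_{q_0}\left[f\,\hat q/\hat q_0\right].
\end{equation}
The ratio $\hat q/\hat q_0$ does not depend on how Lebesgue measure on the leaf is normalized. So we may now rescale the rows to make $q_0$ standard Gaussian. In these coordinates let $S$ be the orthogonal projection onto $\K(E)^\perp$, let $z=S(E)$ be the image of $E$ under it, and let $R_i$ be the projection onto row $i$. Put $T_i=SR_iS$ and $t_i=\E_{q_0}\Tr\,T_i$. Then $\sum_it_i=\E_{q_0}\Tr\,S\le\rho$.

Apply \eqref{eq:avg} with $f=1$ and $q=\|R_iE\|^2q_0$. It gives $d=\E_{q_0}[\langle z,T_iz\rangle+d-\Tr\,T_i]$, that is,
\begin{equation}\label{eq:second}
\E_{q_0}\langle z,T_iz\rangle=t_i.
\end{equation}
The numbers $\hat q_0$ and $\hat q_i$ are the densities at $z$ of centered Gaussians on $\K(E)^\perp$ with covariances $I$ and $I+\gamma T_i$. Since $0\preceq T_i\preceq I$,
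\[
\log\frac{\hat q_0}{\hat q_i}=\frac12\log\det(I+\gamma T_i)-\frac12\big\langle z,(I-(I+\gamma T_i)^{-1})z\big\rangle\le\frac\gamma2\Tr\,T_i-\frac{\gamma}{2(1+\gamma)}\langle z,T_iz\rangle .
\]
By \eqref{eq:avg}, $\tilde q_i=q_0\hat q_i/\hat q_0$ is a probability density under which $f$ has mean $\E_{q_i}f$. By \eqref{eq:second}, $\mathrm{KL}(q_0\,\|\,\tilde q_i)\le\gamma^2t_i/2$. Pinsker's inequality completes the proof.
\end{proof}

We also need to pass from large codimension to a full matrix product.

\begin{lemma}[Symmetrization]\label{lem:sym}
If $\K\subseteq\R^{p\times d}$ has codimension $\delta pd>0$, then $\br(p,r,d)\le(1+\delta^{-1}\log(pd))\,\br(\mu_\K)$.
\end{lemma}
\begin{proof}
For orthogonal $O_1,O_2$, the subspace $\K'=O_1\K O_2$ satisfies $\br(\mu_{\K'})=\br(\mu_\K)$. For independent uniformly random $O_1,O_2$, the projection $S'$ onto $\K'^\perp$ has mean $\delta I$. Let $\mathcal V$ be any subspace, with projection $\Pi_{\mathcal V}$. The rank of $S'\Pi_{\mathcal V}$ is at least $\Tr(S'\Pi_{\mathcal V})$, so some $\K'$ has $\dim(\mathcal V\cap\K')\le(1-\delta)\dim\mathcal V$. Repeating this, we find at most $1+\delta^{-1}\log(pd)$ such subspaces with intersection $0$. The products modulo these subspaces determine $UV$ linearly.
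\end{proof}

\subsection{Locating Long Rows}

Let $m=\lceil n^k\rceil$ and $n\to\infty$. Put $d=\lfloor n/3\rfloor$, $r=n-2d$, $b=\lfloor(m-n)/(2d)\rfloor$ and $p=bd$. Split $[p]$ into $d$ classes of size $b$, and let $C\in\{0,1\}^{p\times d}$ record the class of each index. We use the admissible family
\[
\begin{pmatrix}I_r&Y&0\\0&\eta^2I_d&0\\\eta X&\eta(XY+\eta E)&C\\-\eta X&-\eta(XY+\eta E)&C\end{pmatrix}
=\begin{pmatrix}I_r&0&0\\0&I_d&0\\\eta X&E&C\\-\eta X&-E&C\end{pmatrix}
\begin{pmatrix}I_r&Y&0\\0&\eta^2I_d&0\\0&0&I_d\end{pmatrix},
\]
padded with zero rows to have $m$ rows. It has rank $n$. Let $B(E)$ be the first factor on the right at $\eta=0$, padded in the same way.

Let $\beta=d^{-1/2}$ and $\gamma=\beta\log m$. Independently in each class, with probability $1/2$ mark one uniformly random index, and otherwise mark none. Draw the rows $E_i$ independently from $N(0,\frac\beta dI_d)$, except that marked rows have their covariance multiplied by $1+\gamma$.

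For weights $w$, let $W_c$ be the total weight of the $2b$ rows belonging to class $c$. For $i$ in class $c$, let $f_i(w)$ be the fraction of $W_c$ carried by the two rows with index $i$. If $w$ is not finite and nonnegative, or if $W_c=0$, set $f_i(w)=1/b$.

\begin{lemma}[Accurate weights find the marked rows]\label{lem:marked}
With probability $1-o(1)$, every $(1+1/n)$-approximation $w$ for $B(E)$ satisfies $\sum_{i\text{ marked}}f_i(w)\ge(1/2-o(1))\,d$.
\end{lemma}
\begin{proof}
In each class select the marked index if there is one, and the first index otherwise. Let $\Sigma=\sum_{i\text{ selected}}E_iE_i^\top$. By Lemma~\ref{lem:gauss} and the law of large numbers, the following hold with probability $1-o(1)$. There are $(1/2-o(1))d$ marked indices, $\|\Sigma\|=O(\beta)$, and uniformly in $i$,
\[
\|E_i\|^2=\beta\big(1+\gamma\mathbf 1[i\text{ marked}]+o(\gamma)\big).
\]
Note that $d\beta^2=1=o(d\beta\gamma)$. Below, $M(\cdot)$ refers to the matrix $B(E)$.

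Let $w'$ put weight $1$ on the first $r+d$ rows, and weight $1/2$ on both rows of each selected index. It has mass $n$, and $M(w')$ is block diagonal with blocks $I_r$, $I_d+\Sigma$, $I_d$. Moreover
\[
\log\det M(w')-\log\det M(w)\le\Tr(M(w)^{-1}M(w'))-n=\sum_iw_i'\sigma_i(w)-n\le1.
\]
Since $\log\det(I+\Sigma)\ge(1-\|\Sigma\|)\Tr\,\Sigma$, we get
\begin{equation}\label{eq:lower}
\log\det M(w)\ge d\beta+(1/2-o(1))\,d\beta\gamma .
\end{equation}

For an upper bound, let $\beta_c=\sum_{i\text{ in class }c}f_i(w)\|E_i\|^2$. The last $d$ diagonal entries of $M(w)$ are the $W_c$. The first $r+d$ have sum at most $n-\sum_cW_c+\sum_cW_c\beta_c$. Use Hadamard's inequality, and $\log x\le x-1$ on the first $r+d$ entries. This gives
\begin{align*}
\log\det M(w)&\le\sum_c\big(1-(1-\beta_c)W_c+\log W_c\big)\\
&\le-\sum_c\log(1-\beta_c)&&\text{by maximizing over $W_c$}\\
&=d\beta+\beta\gamma\sum_{i\text{ marked}}f_i(w)+o(d\beta\gamma).
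\end{align*}
Comparing with \eqref{eq:lower} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:acc}]
Let $L$ be the cost. Draw $X,Y$ with Gaussian entries, and draw the marks and $E$ as above. As in the proof of Theorem~\ref{thm:rand}, with probability at least $2/3$ the output is correct for infinitely many $\eta\in\{1,\frac12,\frac13,\dots\}$. Fix a tree, and then a pair $(X,Y)$, for which this still holds and almost every $E$ is regular. Passing to the limit in \eqref{eq:col}, the limit output $\bar w(E)$ is a $(1+1/n)$-approximation for $B(E)$ with probability at least $2/3$. Write $f_i=f_i(\bar w(E))$. By Lemma~\ref{lem:marked},
\begin{equation}\label{eq:found}
\E\sum_{i\text{ marked}}f_i\ge(1/3-o(1))\,d.
\end{equation}

Each $f_i$ is constant on the leaves of Lemma~\ref{lem:volume}. Let $\rho$ be the largest codimension of a leaf. For each choice of marks, let $t_1,\dots,t_p$ be the numbers that Lemma~\ref{lem:kl} gives for the conditional law of $E$. Let $\mathcal U_i$ be the event that the class of $i$ has no mark. The index $i$ is marked with probability $1/(2b)$. Applying Lemma~\ref{lem:kl} with the marks of the other classes fixed,
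\begin{align*}
\E\sum_{i\text{ marked}}f_i
&\le\frac1{2b}\sum_{i=1}^p\E\Big[f_i+\frac\gamma2\sqrt{t_i}\ \Big|\ \mathcal U_i\Big]\\
&\le\frac d{2b}+\frac\gamma{2b}\E\sum_{i=1}^p\sqrt{t_i}&&\text{the $f_i$ sum to $1$ in each class, and $\Pr[\mathcal U_i]=\tfrac12$}\\
&\le d\Big(\frac1{2b}+\frac\gamma2\sqrt{\rho/p}\Big)&&\text{by Cauchy--Schwarz.}
\end{align*}
Since $b\to\infty$, \eqref{eq:found} forces $\rho\ge p/(4\gamma^2)=pd/(4\log^2m)$ for large $n$. Apply Lemma~\ref{lem:sym} to a leaf of codimension $\rho$. It gives $\br(p,r,d)=O(L\log^3m)$. As $p=\Omega(m)$ and $r,d=\Omega(n)$, the theorem follows.
\end{proof}

\end{document}
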